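# Graphical Gaussian Models with Hidden Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask which Gaussian models arise when a finite graphical model with permutation symmetry (RCOP) is only partly observed, some variables being marginalized and others conditioned upon. They are exactly the marginals of models with equal concentrations (RCON). In particular, every RCON model is obtained in its entirety from a single finite RCOP model. A linear concentration model is so obtained if and only if its linear space contains the identity and is spanned by matrices with non-negative integer entries. A model with equal partial correlations (RCOR) is so obtained if and only if its vertex colour classes are separated by cuts which respect the colouring, a condition that can be checked by linear algebra modulo two. In general both operations are needed. The graphical model whose only further restriction is equality of all partial variances is obtained by conditioning alone if and only if its graph is bipartite.

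*Keywords:* coloured graph; conditioning; invariance; latent variables; linear concentration model; partial correlation; Schur complement.

## 1. Introduction

This paper is concerned with the three types of coloured graphical Gaussian model of Højsgaard and Lauritzen (2008). RCON models equate elements of the concentration matrix, RCOR models equate partial variances and partial correlations, and RCOP models are invariant under a group of permutations of the variables. Every RCOP model is both RCON and RCOR. For the remaining RCON and RCOR models, no permutation group on the observed variables accounts for the equalities.

The observed variables may, however, be only a part of a symmetric system. We therefore ask *which RCON and RCOR models are obtained from an RCOP model by marginalizing some variables and conditioning on others*. Such a model will be said to have *hidden symmetry*. We require equality of models: one finite RCOP model must produce every distribution in the given model, and no other distribution.

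We show that all RCON models have hidden symmetry, and that their marginals are the only models which do (Theorem 1). We then determine the linear concentration models (Theorem 2) and the RCOR models (Theorem 3) with this property. Theorem 4 describes what conditioning alone achieves for models with equal partial variances and free edge parameters.

Invariant normal models were studied in general by Andersson (1975). For a fixed set of variables, the relations between permutation symmetry and other regularities of a colouring have been investigated by Gehrmann (2011), Gehrmann and Lauritzen (2012), Davies and Marigliano (2021) and Chojecki et al. (2026). The effect of marginalizing and conditioning on conditional independence restrictions is well understood (Koster, 2002; Richardson and Spirtes, 2002). We know of no corresponding study of symmetry restrictions.

The closest earlier results are extension theorems. Every finite coloured graph is an induced subgraph of a finite one in which its partial isomorphisms extend to automorphisms (Hrushovski, 1992; Herwig, 1995). This concerns the pattern of a matrix and disregards positive definiteness. Every positive definite Toeplitz matrix is a corner of a non-negative definite circulant (Dembo et al., 1989), but the size of the circulant depends on the matrix. Our difficulty is to treat all matrices of a model at once, including those close to singularity.

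Four examples indicate what can happen.

*Two four-cycles.* Let the cycle $1,2,3,4$ have diagonal concentrations alternating between $t_0$ and $t_1$, and edge concentrations alternating between $x$ and $y$. Two independent copies with the same parameters form an RCOP model on eight variables. Observe variables 1 and 3 in the first copy, and 2 and 4 in the second. The two pairs have concentration matrices

$$
(t_0t_1I-M^2)/t_1\quad\text{and}\quad (t_0t_1I-M^2)/t_0,\qquad M=\begin{pmatrix}x&y\\y&x\end{pmatrix}.
$$

These are proportional. Hidden symmetry can thus produce equal partial correlations without equal concentrations.

*Mathematics marks.* In the RCON model fitted to examination marks by Højsgaard and Lauritzen (2008, Fig. 2), edges of one colour join different pairs of vertex colour classes. The model is therefore not RCOP. By Theorem 1 it nevertheless has hidden symmetry.

*Anxiety and anger.* Their RCOR model for four personality characteristics (Fig. 4 of that paper) does not have hidden symmetry, however many variables are added. Any explanation of its equalities by hidden symmetry forces a further equality of partial variances.

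*Equal partial variances.* Consider three variables whose partial variances are equal, with no other restriction. This model is both RCON and RCOR. It has hidden symmetry, but neither marginalizing alone nor conditioning alone can produce it from an RCOP model.

## 2. Preliminaries and notation

### 2.1. Coloured graphs and their models

All sets of variables are finite, and all distributions are non-singular Gaussian with mean zero. A *model* on $V$ is identified with its set of concentration matrices $K=(k_{\alpha\beta})$. We write $e_\alpha$ for the standard unit vectors.

A *coloured graph* $(\mathcal V,\mathcal E)$ consists of partitions of the vertices and of the edges of an undirected graph $\mathcal G=(V,E)$. The RCON model $\mathcal S^+(\mathcal V,\mathcal E)$ is the set of positive definite matrices such that

- $k_{\alpha\alpha}$ depends only on the colour of $\alpha$;
- $k_{\alpha\beta}$ depends only on the colour of the edge $\{\alpha,\beta\}$;
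- $k_{\alpha\beta}=0$ for distinct non-adjacent $\alpha,\beta$.

We call the coloured graph and its model *uniform* if all vertices have the same colour, so that $\mathcal V=\{V\}$.

The RCOR model equates partial correlations instead of off-diagonal concentrations. Equivalently,

$$
\mathcal R^+(\mathcal V,\mathcal E)=\{DKD : K\in\mathcal S^+(\{V\},\mathcal E)\}, \tag{1}
$$

where $D$ ranges over the positive diagonal matrices which are constant on vertex colour classes. In particular, a uniform RCON model is also RCOR. More generally, the two models coincide when the colouring is *edge regular*, meaning that edges of the same colour join the same vertex colour classes (Højsgaard and Lauritzen, 2008, Proposition 1).

For a group $\Gamma$ of automorphisms of $\mathcal G$, the RCOP model $\mathcal S^+(\mathcal G,\Gamma)$ consists of the positive definite matrices which vanish at non-adjacent pairs and commute with the permutation matrices of $\Gamma$. It is the RCON model whose colour classes are the orbits of $\Gamma$.

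### 2.2. Hidden variables

Let $V'$ be the disjoint union of observed variables $V$, latent variables $H$ and background variables $B$. If $Y$ has concentration matrix $K'$, then $Y_V$ given $Y_B=0$ has mean zero and concentration matrix

$$
K=K'_{VV}-K'_{VH}(K'_{HH})^{-1}K'_{HV}. \tag{2}
$$

Conditioning on another value of $Y_B$ changes only the mean.

The image of a model on $V'$ under (2) is said to be *derived* from that model. It is a *marginal model* if $B$ is empty and a *conditional model* if $H$ is empty. A model has *hidden symmetry* if it is derived from an RCOP model.

We use three standard facts. First, a model derived from a derived model is itself derived from the original one. Second, replacing $K'$ by $DK'D$, with $D$ positive diagonal, replaces $K$ by $D_{VV}KD_{VV}$. Third, when $B$ is empty, a symmetric $K'$ is positive definite if and only if $K'_{HH}$ and $K$ are.

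Vertex colours can be removed with the help of latent variables. Given $(\mathcal V,\mathcal E)$, attach a leaf to every vertex. Give the new edges new colours, one for each class $v\in\mathcal V$, and then give all vertices the same colour. Let $t$ be the diagonal parameter and $c_v$ the new edge parameters. Marginalizing the leaves gives diagonal elements $t-c_v^2/t$ and changes nothing else. Any prescribed positive values $\eta_v$ are attained by taking $t>\max_v\eta_v$ and $c_v^2=t(t-\eta_v)$. This gives the following.

**LEMMA 1.** *Every RCON model is a marginal model of a uniform RCON model, obtained by attaching one leaf to each vertex by an edge of a new colour.*

## 3. Hidden symmetry for restrictions on concentrations

### 3.1. Extension by signed permutations

We represent concentration matrices as Gram matrices of vectors which are rearrangements of one another, a device familiar from Euclidean Ramsey theory (Frankl and Rödl, 1990). To obtain one group for a whole model, we let the coordinates of these vectors be functions of the parameter.

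Let $\Theta$ be a set, and consider arrays with $N$ rows whose entries are real functions on $\Theta$. The *profile* of an array is the multiset of its rows, each row being identified with its negative. Two arrays have the same profile precisely when one is obtained from the other by left multiplication with a signed permutation matrix. This matrix does not depend on $\theta\in\Theta$.

**LEMMA 2.** *Let $(\mathcal V,\mathcal E)$ be a coloured graph, and let $X$ be an array of functions on $\Theta$ with distinct columns $X_\alpha$, $\alpha\in V$. Assume that*

*(a) the profile of $X_\alpha$ depends only on the colour of $\alpha$;*

*(b) the ends of the edges can be ordered so that the profile of $(X_\alpha,X_\beta)$ depends only on the colour of the edge $\{\alpha,\beta\}$;*

*(c) $X_\alpha^\top X_\beta$ vanishes on $\Theta$ for distinct non-adjacent $\alpha,\beta$.*

*Then there is an RCOP model whose conditional model on $V$ is contained in $\mathcal S^+(\mathcal V,\mathcal E)$ and contains $X(\theta)^\top X(\theta)+\lambda I$ for all $\theta\in\Theta$ and $\lambda>0$.*

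*Proof.* Let $\Gamma$ be the group of signed permutation matrices of order $N$. It permutes the finite set

$$
V'=\{GX_\alpha : G\in\Gamma,\ \alpha\in V\},
$$

in which we identify $\alpha$ with $X_\alpha$. Let $\mathcal G'$ join all pairs in $V'$ except the pairs $\{GX_\alpha,GX_\beta\}$ with $\alpha,\beta$ non-adjacent. Then $\Gamma$ acts by automorphisms of $\mathcal G'$.

By (a) and (b), vertices or edges of the same colour lie in the same orbit. Hence $K'_{VV}\in\mathcal S^+(\mathcal V,\mathcal E)$ for every $K'\in\mathcal S^+(\mathcal G',\Gamma)$.

Given $\theta$ and $\lambda$, let $K'$ be $\lambda I$ plus the Gram matrix of the vectors $\xi(\theta)$, $\xi\in V'$. This matrix is positive definite and invariant, and by (c) it vanishes at non-adjacent pairs of $\mathcal G'$. Its block on $V$ is $X(\theta)^\top X(\theta)+\lambda I$. ∎

### 3.2. Uniform models

We now show that a uniform model $\Theta=\mathcal S^+(\{V\},\mathcal E)$ has hidden symmetry. As will be seen in Section 5, Lemma 2 cannot in general deliver all of $\Theta$ when applied to the graph itself. We apply it to the *enlarged graph* in which each vertex has two leaves attached. The leaves form one new vertex colour class, and their edges one new edge colour class.

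Let $n=|V|$. For $K\in\Theta$, let $\eta$ be the common diagonal element, and define $\varepsilon>0$ by letting $n\varepsilon^2$ be the smallest eigenvalue of $K$. Let $x_1,\dots,x_n$ be the columns of the symmetric square root of $K-n\varepsilon^2I$. All of these are functions on $\Theta$.

We define three arrays $P,Q,R$, with columns indexed by $V$, by listing their corresponding rows $(p,q,r)$:

1. $(x_i,\,0,\,0)$ for $i=1,\dots,n$;
2. $(\varepsilon e_\alpha,\ \varepsilon^{-1}k_{\alpha\beta}e_\beta,\ 0)$ for each ordered pair $\alpha\ne\beta$;
3. $(0,\ e_\alpha+\tfrac12k_{\alpha\beta}e_\beta,\ 0)$ for each ordered pair of adjacent vertices;
4. $(0,\ q_\gamma e_\alpha,\ p_\gamma e_\alpha)$ for each row $(p,q,0)$ of types 1–3 and each ordered pair $\gamma\neq\alpha$;
5. $(\varepsilon e_\alpha,\ \varepsilon^{-1}\eta e_\alpha,\ 0)$ for each $\alpha$;
6. $(0,\,ae_\alpha,\,0)$ and $(0,\,0,\,be_\alpha)$ for each $\alpha$.

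The functions $a$ and $b$ are chosen below. We assign the column $Q_\alpha$ to the vertex $\alpha$, and the columns $W^+_\alpha$ and $W^-_\alpha$ to its two leaves, where

$$
W^\pm=Q-P\pm R .
$$

The construction rests on the following property of the list:

$$
\text{in a row of types 1–3, for each }\gamma,\text{ one of }p_\gamma,\ q_\gamma\text{ vanishes identically.} \tag{3}
$$

*Profiles of the new edges.* Fix $\alpha$ and a sign, and consider the array $(Q_\alpha,W_\alpha^\pm)$. A row $(p,q,0)$ of types 1–3 contributes $(q_\alpha,q_\alpha-p_\alpha)$. The rows of type 4 formed from it contribute $(q_\gamma,q_\gamma\pm p_\gamma)$ once for each $\gamma\ne\alpha$. By (3), this equals $(q_\gamma,q_\gamma-p_\gamma)$ or its negative. Together these rows therefore contribute $(q_\gamma,q_\gamma-p_\gamma)$ once for every $\gamma\in V$.

Types 5 and 6 contribute $(\eta/\varepsilon,\eta/\varepsilon-\varepsilon)$, $(a,a)$ and $(0,\pm b)$. All remaining contributions are $(0,0)$. The profile thus depends neither on $\alpha$ nor on the sign. In particular, all columns of $Q$ have one profile, and so have all columns of $W^+$ and $W^-$.

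*Profiles of the original edges.* Let $\{\alpha,\beta\}$ be an edge and put $\delta=k_{\alpha\beta}$. As a function on $\Theta$, $\delta$ depends only on the colour of the edge. The only rows of $(Q_\alpha,Q_\beta)$ with two non-zero entries are $(1,\delta/2)$ and $(\delta/2,1)$, both of type 3. The other non-zero rows are $(f,0)$ and $(0,f)$, where $f$ runs through the non-zero members of the common profile of the columns of $Q$, after one copy each of $1$ and $\delta/2$ has been removed. Hence this profile depends only on the colour. Conditions (a) and (b) of Lemma 2 follow.

*Inner products.* Rows of types 1, 2 and 5 give

$$
P^\top P=(K-n\varepsilon^2I)+n\varepsilon^2I=K,\qquad P^\top Q=K .
$$

No row has both $p\neq0$ and $r\ne0$, so $P^\top R=0$. By (3) we also have $Q^\top R=0$.

Only type 3 contributes to the off-diagonal elements of $Q^\top Q$, and these equal those of $K$. The diagonal elements are equal to one another, because the columns of $Q$ have one profile. The matrix $R^\top R$ is diagonal, and type 4 contributes $b_0=(n-1)(\eta-\varepsilon^2)$ to each diagonal element. Thus

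$$
Q^\top Q=K+(a_0+a^2)I,\qquad R^\top R=(b_0+b^2)I,
$$

where $a_0$ and $b_0$ do not involve $a$ or $b$. Put $\tau=1+|a_0|+|b_0|$, $a=(\tau-a_0)^{1/2}$ and $b=(\tau-b_0)^{1/2}$. Then

$$
Q^\top(Q-P)=(Q-P)^\top(Q-P)=R^\top R=\tau I,
$$

and $X=(Q,W^+,W^-)$ satisfies

$$
X^\top X=\begin{pmatrix}K+\tau I&\tau I&\tau I\\ \tau I&2\tau I&0\\ \tau I&0&2\tau I\end{pmatrix}. \tag{4}
$$

This establishes (c). Eliminating the leaves from (4) by formula (2) gives $K$. Hence (4) is positive definite, and the columns of $X$ are distinct.

*The derived model.* Take the RCOP model supplied by Lemma 2, with the leaves as latent variables and everything outside the enlarged graph as background. In the RCON model of the enlarged graph, marginalizing the leaves subtracts a multiple of the identity. The derived model is therefore contained in $\Theta$.

Applied to $X^\top X+\lambda I$, formula (2) gives

$$
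K+\Bigl(\lambda+\frac{\tau\lambda}{2\tau+\lambda}\Bigr)I .
$$

For fixed $K$, the coefficient of $I$ takes every positive value as $\lambda$ varies. Every member of $\Theta$ can be written as $K+cI$ with $K\in\Theta$ and $c>0$, so the derived model is all of $\Theta$. We have proved the following.

**PROPOSITION 1.** *Every uniform RCON model on $n$ variables is derived from an RCOP model with $2n$ latent variables and finitely many background variables.*

### 3.3. General RCON models

By Lemma 1 and Proposition 1, every RCON model has hidden symmetry. So has every model derived from an RCON model. Conversely, a model with hidden symmetry is derived from an RCON model, because RCOP models are RCON.

Within the class of RCON models, background variables can be avoided. Suppose that $\mathcal M$ is derived from an RCON model on $V\cup H\cup B$. Form the disjoint union of the coloured subgraph on $V\cup H$ and a copy of the whole coloured graph, using the same colours in both. Its RCON model consists of the block diagonal matrices with blocks $K'_{V\cup H,V\cup H}$ and $K'$, where $K'$ belongs to the original model. Its marginal model on $V$ is $\mathcal M$, and Lemma 1 allows it to be replaced by a uniform model. Collecting these observations, we obtain our first main result.

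**THEOREM 1.** *For a model $\mathcal M$ the following are equivalent:*

*(i) $\mathcal M$ has hidden symmetry;*

*(ii) $\mathcal M$ is derived from an RCON model;*

*(iii) $\mathcal M$ is a marginal model of a uniform RCON model.*

*In particular, every RCON model on $n$ variables is derived from a single finite RCOP model, with $5n$ latent variables.*

### 3.4. Linear concentration models

Let $L$ be a linear space of symmetric matrices whose set $L^+$ of positive definite members is non-empty (Anderson, 1970). We determine when $L^+$ has hidden symmetry.

Suppose first that it has. By Theorem 1, it is the marginal of a uniform model with matrices $tI-T$. Here $T=\sum_u x_uT^u$, and $T^u$ is the adjacency matrix of the edge colour class $u$. For $t=1$ and small $x$, formula (2) becomes

$$
I-T_{VV}-\sum_{j\ge0}T_{VH}(T_{HH})^jT_{HV}=I-\sum_{m\ne0}x^mN_m ,
$$

where $m$ runs over multi-indices and each $N_m$ has non-negative integer entries. The series takes its values in $L$, so $I$ and all $N_m$ belong to $L$.

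A linear functional which annihilates these matrices annihilates (2) for $t=1$ and small $x$. Since (2) is rational and homogeneous in $(t,x)$, the functional then annihilates all of $L^+$. Thus $I$ and the $N_m$ span $L$.

Conversely, let $L$ be spanned by $I$ and symmetric non-negative integer matrices $N^1,\dots,N^l$. After doubling, we may assume that their diagonals are even. Let $d$ be an integer bounding all their row sums. For each $j$ we introduce two edge colours, with parameters $x_j$ and $y_j$, and add to $V$ the following:

- $N^j_{\alpha\beta}$ paths $\alpha,\mu,\nu,\beta$ for each unordered pair of distinct vertices, with edge parameters $x_j,y_j,x_j$;
- $N^j_{\alpha\alpha}/2$ triangles $\alpha,\mu,\nu,\alpha$ for each $\alpha$, with the same edge parameters;
- pendant paths $\alpha,\mu,\nu$ with edge parameters $x_j,y_j$, until each $\alpha$ meets exactly $d$ edges with parameter $x_j$.

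The vertices $\mu,\nu$ are new each time, and all vertices have diagonal parameter $t$. The latent block is a direct sum of $2\times2$ matrices, and (2) equals

$$
\Bigl(t-d\sum_j\frac{t\,x_j^2}{t^2-y_j^2}\Bigr)I+\sum_j\frac{y_jx_j^2}{t^2-y_j^2}\,N^j ,
$$

which lies in $L$. A given $K=\theta_0I+\sum_j\theta_jN^j\in L^+$ is attained with

$$
t=\theta_0+2d\sum_j|\theta_j|,\qquad x_j^2=\tfrac32t|\theta_j|,\qquad y_j=\pm t/2,
$$

the sign being chosen so that $y_j\theta_j\ge0$. Since $t\ge k_{\alpha\alpha}>0$, the latent block is positive definite. Hence $L^+$ is the marginal of a uniform model, and Theorem 1 yields the following.

**THEOREM 2.** *A linear concentration model $L^+$ has hidden symmetry if and only if $L$ contains the identity and is spanned by matrices with non-negative integer entries.*

**Example 1.** Impose a single linear restriction on three variables. The restrictions $k_{12}=2k_{13}$ and $k_{12}=k_{13}+k_{23}$ give models with hidden symmetry. The restrictions $k_{12}=-k_{13}$, $k_{12}=\sqrt2\,k_{13}$ and $k_{11}=2k_{22}$ do not.

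## 4. Hidden symmetry for restrictions on partial correlations

### 4.1. Colour cuts

Consider a labelling $z:V\to\{0,1\}$, and call an edge *crossing* if its ends have different labels. We say that $z$ *respects* $\mathcal E$ if, in each edge colour class, either all edges are crossing or none is. A *colour cut* is a labelling which respects $\mathcal E$ and is constant on each vertex colour class. The coloured graph is *cut separated* if any two distinct vertex colour classes receive different labels from some colour cut.

The colour cuts are the solutions of the equations

$$
z_\alpha=z_\beta,\qquad z_\alpha+z_\beta=z_\gamma+z_\delta\pmod 2,
$$

the first for vertices $\alpha,\beta$ of the same colour and the second for edges $\{\alpha,\beta\},\{\gamma,\delta\}$ of the same colour. They form a vector space over the field with two elements. Separation need only be tested on a basis, so it can be decided in polynomial time.

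We shall show that cut separation is necessary and sufficient for an RCOR model to have hidden symmetry.

### 4.2. Equalities forced by hidden symmetry

Let $\mathcal M\subseteq\mathcal R^+(\mathcal V,\mathcal E)$ have hidden symmetry. Let $K\in\mathcal M$ be non-zero on every edge, and let it arise from $K'$ in the RCOP model. For $t\ge0$ the matrix $K'+tI$ also belongs to the RCOP model, so

$$
K(t)=K'_{VV}+tI-K'_{VH}(K'_{HH}+tI)^{-1}K'_{HV}
$$

belongs to $\mathcal R^+(\mathcal V,\mathcal E)$. Therefore $k_{\alpha\alpha}(t)=k_{\beta\beta}(t)$ for vertices of the same colour, and

$$
k_{\alpha\beta}(t)^2\,k_{\gamma\gamma}(t)\,k_{\delta\delta}(t)=k_{\gamma\delta}(t)^2\,k_{\alpha\alpha}(t)\,k_{\beta\beta}(t) \tag{5}
$$

for edges $\{\alpha,\beta\},\{\gamma,\delta\}$ of the same colour.

These are identities between rational functions, so they persist for negative $t$. The diagonal and edge entries are non-zero at $t=0$, and hence finite and non-zero for all but finitely many real $t$. For such $t$, put $z_\alpha(t)=1$ if $k_{\alpha\alpha}(t)<0$, and $z_\alpha(t)=0$ otherwise. Comparing signs in (5) shows that $z(t)$ is a colour cut. Consequently, if no colour cut separates two vertices, their diagonal entries have the same sign for all but finitely many real $t$.

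By a classical interlacing argument, these signs determine the functions. Indeed, diagonalizing $K'_{HH}$ gives

$$
k_{\alpha\alpha}(t)=t+c-\sum_{j=1}^m\frac{w_j}{t-\pi_j},
$$

with $m\ge0$, distinct real $\pi_j$ and $w_j>0$. On each of the $m+1$ intervals determined by the poles, this function increases from $-\infty$ to $+\infty$. It therefore has $m+1$ real zeros $\zeta_0,\dots,\zeta_m$, and

$$
k_{\alpha\alpha}(t)=\prod_{j=0}^m(t-\zeta_j)\Big/\prod_{j=1}^m(t-\pi_j).
$$

The zeros are the points where the sign changes from negative to positive. The poles are those where it changes from positive to negative. Two diagonal entries with the same signs are thus the same function, and putting $t=0$ gives the following.

**PROPOSITION 2.** *Let $\mathcal M\subseteq\mathcal R^+(\mathcal V,\mathcal E)$ have hidden symmetry, and let $K\in\mathcal M$ be non-zero on every edge. If no colour cut separates $\alpha$ and $\beta$, then $k_{\alpha\alpha}=k_{\beta\beta}$.*

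### 4.3. Rescaling by latent variables

For the converse, we show that latent variables can introduce a free scale on one side of a cut. Let $D_z(s)$ be the diagonal matrix with entries $s^{z_\alpha}$.

**LEMMA 3.** *Let $z$ be a non-constant labelling which respects $\mathcal E$. There is a uniform coloured graph $(\{V'\},\mathcal E')$ with $V'\supseteq V$ whose marginal model on $V$ is*

$$
\{D_z(s)KD_z(s): K\in\mathcal S^+(\{V\},\mathcal E),\ s>0\}. \tag{6}
$$

*Moreover, every labelling of $V$ which respects $\mathcal E$ extends to a labelling of $V'$ which respects $\mathcal E'$.*

*Proof.* Keep each crossing colour class $u$, with parameter $\delta_u$. For each non-crossing class $u$, subdivide every edge by a new vertex. Give its two halves, in either order, new colours with parameters $x_u$ and $y_u$. Attach leaves to the vertices of $V$ until each of them meets the same number $d$ of edges of every new colour.

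The neighbours of a new vertex lie in $V$ and have a common label. Give the new vertex the opposite label. Now colour all vertices by their labels, with diagonal parameters $t_0$ and $t_1$.

In the marginal of this RCON model on $V$, a vertex with label $i$ has diagonal element

$$
t_i-d\sum_u(x_u^2+y_u^2)/t_{1-i},
$$

where the sum is over the non-crossing classes. A non-crossing edge of colour $u$ whose ends have label $i$ has the element $-x_uy_u/t_{1-i}$. A crossing edge has the element $\delta_u$, and all other elements vanish.

This matrix equals $D_z(s)KD_z(s)$, where $s=(t_1/t_0)^{1/2}$ and $K$ has the constant diagonal

$$
\eta=t_0-d\sum_u(x_u^2+y_u^2)/t_1 .
$$

The edge parameters of $K$ are $k_u=-x_uy_u/t_1$ for non-crossing classes and $k_u=\delta_u/s$ for crossing classes. The marginal model is therefore contained in (6). Conversely, given $K$ and $s$, take

$$
t_0=\eta+d\sum_u(1+k_u^2),\qquad t_1=s^2t_0,\qquad x_u=t_1^{1/2},\qquad y_u=-k_ut_1^{1/2},
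$$

and $\delta_u=sk_u$ for the crossing classes. The latent block is positive diagonal, so all of (6) is attained. An application of Lemma 1 makes the coloured graph uniform.

Finally, let $z'$ be any labelling which respects $\mathcal E$. Give each subdividing vertex the $z'$-label of its neighbour along the edge with parameter $x_u$. These edges are then non-crossing for $z'$, and the other halves are crossing for $z'$ exactly when the class $u$ was. Label the attached leaves so that their edges follow the same rule. Give each leaf added in Lemma 1 the label of its neighbour. The extended labelling respects $\mathcal E'$. ∎

Now let $z^1,\dots,z^l$ be the non-constant colour cuts of $(\mathcal V,\mathcal E)$. Starting from $(\{V\},\mathcal E)$, apply Lemma 3 to them in turn, each time extending the unused labellings to the new graph. Rescaling commutes with marginalizing, and RCON models are closed under multiplication by positive constants. The final uniform model therefore has as its marginal on $V$ the set of all $DKD$ with

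$$
K\in\mathcal S^+(\{V\},\mathcal E),\qquad (\log D_{\alpha\alpha})_{\alpha\in V}\in F,
$$

where $D$ is positive diagonal and $F$ is the real linear span of all colour cuts, including the constant ones.

The space $F$ is also spanned by the functions $(-1)^z=1-2z$, where $z$ runs through the colour cuts. These functions are closed under multiplication, so $F$ is an algebra containing the constants. Suppose that the graph is cut separated. For each vertex colour class, the product of all colour cuts equal to one on that class is then its indicator. Hence $F$ consists of all functions which are constant on vertex colour classes, and by (1) the marginal model is $\mathcal R^+(\mathcal V,\mathcal E)$. By Theorem 1 this model has hidden symmetry.

On the other hand, $\mathcal R^+(\mathcal V,\mathcal E)$ always contains a matrix which is non-zero on all edges and has different diagonal elements in different vertex colour classes. If the graph is not cut separated, Proposition 2 therefore excludes hidden symmetry. This completes the proof of the following.

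**THEOREM 3.** *The RCOR model $\mathcal R^+(\mathcal V,\mathcal E)$ has hidden symmetry if and only if $(\mathcal V,\mathcal E)$ is cut separated.*

**Example 2.** The model for anxiety and anger is a four-cycle in which every vertex has its own colour. The edges from state anxiety to state anger and to trait anxiety share a colour. Every colour cut therefore gives the last two variables the same label, and the model does not have hidden symmetry. In any submodel which does, these two variables have equal partial variances whenever the partial correlations on the edges are non-zero. On the recorded scales, their empirical diagonal concentrations are 0.0079 and 0.0041 (Højsgaard and Lauritzen, 2008, Table 2).

**Example 3.** The obstruction need not come from incident edges of the same colour. Let every vertex have its own colour, and let two edge colours alternate. On the four-cycle, the only equation is $z_1+z_2+z_3+z_4=0$ modulo two, so the RCOR model has hidden symmetry. On the path $1,2,3,4,5$ there is the further equation $z_2+z_3+z_4+z_5=0$. The two equations imply $z_1=z_5$, so this model does not.

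## 5. Conditioning or marginalizing alone

For a graph $\mathcal G=(V,E)$, let $\mathcal S^+_=(\mathcal G)$ be the uniform model in which every edge has its own colour. This is the graphical model with equal partial variances. We determine when it is a conditional model of an RCOP model.

### 5.1. Odd cycles

Suppose that $\mathcal G$ contains an odd cycle with vertex set $Z$, and that $\mathcal S^+_=(\mathcal G)$ is a conditional model of $\mathcal S^+(\mathcal G',\Gamma)$. We derive a contradiction by adapting a determinant argument of Leader et al. (2011).

All of $V$ lies in one orbit $\Omega$. Otherwise, adding a constant to the diagonal of $K'$ on one orbit would produce unequal diagonal elements on $V$. Fix $o\in\Omega$, and let $G_\alpha$ be the permutation matrix on $\Omega$ of an element of $\Gamma$ which maps $o$ to $\alpha$.

For $c\in\mathbb R^Z$, consider the equations

$$
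c_\alpha+\sum_\beta k_{\alpha\beta}c_\beta=0,\qquad \alpha\in Z,
$$

where $\beta$ runs over the two neighbours of $\alpha$ on the cycle and the $|Z|$ edge parameters are the unknowns. At $c=(1,\dots,1)$ the coefficient matrix is the incidence matrix of an odd cycle, which is non-singular. The solution is $k_{\alpha\beta}=-1/2$. With unit diagonal, this gives half the Laplacian of the cycle, which has $|Z|-1$ positive eigenvalues.

By continuity, every $c$ in a neighbourhood of this point gives a matrix with $|Z|-1$ positive eigenvalues and null vector $c$. Extend it by the identity to a positive semidefinite matrix $K$ on $V$, and extend $c$ by zeros.

For $\lambda>0$, the matrix $K+\lambda I$ belongs to $\mathcal S^+_=(\mathcal G)$. It is therefore a block of an invariant positive definite matrix on $\Omega$, whose entries are bounded in absolute value by $1+\lambda$. Letting $\lambda\to0$ along a subsequence gives an invariant positive semidefinite matrix $K^*$ on $\Omega$, with unit diagonal and $K^*_{VV}=K$. Since $c^\top K^*c=0$, we have

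$$
0=K^*c=\sum_{\alpha\in Z}c_\alpha K^*G_\alpha e_o=\Bigl(\sum_{\alpha\in Z}c_\alpha G_\alpha\Bigr)K^*e_o .
$$

As $K^*e_o\neq0$, the polynomial $\det(\sum_\alpha c_\alpha G_\alpha)$ vanishes on an open set, and hence identically. This is impossible, since $\det G_\alpha=\pm1$.

### 5.2. Bipartite graphs

Suppose now that $\mathcal G$ is bipartite, and put $n=|V|$ and $\Theta=\mathcal S^+_=(\mathcal G)$. Each $K\in\Theta$ determines an orthogonal $n\times n$ matrix $O$ through

$$
K=\eta\begin{pmatrix}I&M\\M^\top&I\end{pmatrix},\qquad
O=\begin{pmatrix}M&(I-MM^\top)^{1/2}\\(I-M^\top M)^{1/2}&-M^\top\end{pmatrix}.
$$

The sign $\sigma=\det O$ is continuous on the convex set $\Theta$, and so does not depend on $K$.

We represent inner products by anticommuting matrices, as in Tsirelson (1987). For $i=1,\dots,n$, let

$$
J_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)},
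$$

and put $J(v)=\sum_iv_iJ_i$. The $J_i$ are symmetric signed permutation matrices, and

$$
J(v)J(w)+J(w)J(v)=2(v^\top w)I .
$$

For a unit vector $w$, the matrix $J(w)$ is therefore orthogonal, and

$$
J(w)J(v)J(w)=-J\{v-2(w^\top v)w\}.
$$

Write $O$ as a product of reflections, and let $\Psi$ be the product of the corresponding matrices $J(w)$. Then $\Psi$ is orthogonal and $\Psi J(v)\Psi^\top=\sigma J(Ov)$.

Put $\kappa=(2^{-n}\eta)^{1/2}$. Assign $\kappa J_i\Psi$ to the $i$th vertex of the first side and $\sigma\kappa\Psi J_j$ to the $j$th vertex of the second side, reading each matrix as a column of $4^n$ functions on $\Theta$. Every column is a fixed signed permutation of $\kappa\Psi$, so (a) of Lemma 2 holds. Condition (b) is empty.

Columns on the same side are orthogonal and have squared length $\eta$. Between the two sides, the inner products are

$$
\sigma\kappa^2\operatorname{tr}(J_i\Psi J_j\Psi^\top)=\kappa^2\operatorname{tr}\{J_iJ(Oe_j)\}=\eta M_{ij}.
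$$

Thus $X^\top X=K$, which gives (c) and shows that the columns are distinct. Every member of $\Theta$ has the form $K+\lambda I$ with $K\in\Theta$ and $\lambda>0$, so the conditional model in Lemma 2 equals $\Theta$. Together with Section 5.1, this proves the following.

**THEOREM 4.** *The model $\mathcal S^+_=(\mathcal G)$, with equal partial variances and free edge parameters, is a conditional model of an RCOP model if and only if $\mathcal G$ is bipartite.*

### 5.3. Marginal models

Suppose that an RCON model is a marginal model of an RCOP model. Vertices of the same colour then lie in the same orbit, since otherwise rescaling one orbit would destroy the equality of their diagonal concentrations. They consequently have equal marginal variances.

This fails for $\mathcal S^+_=(\mathcal G)$ when $\mathcal G$ is a triangle, as is seen by letting exactly one edge parameter be non-zero. In view of Theorem 4, this model requires both latent and background variables.

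## 6. Relations between model types

Let a bar denote the class of all models derived from models of a given type. Theorem 1 shows that RCOP and RCON models generate the same class. Since uniform RCON models are RCOR, it also shows that this class is contained in the one generated by RCOR models. By Example 2 the inclusion is strict.

**COROLLARY 1.** *Under marginalizing and conditioning, the three model types generate classes which satisfy*

$$
\overline{\mathrm{RCOP}}=\overline{\mathrm{RCON}}\subsetneq\overline{\mathrm{RCOR}} .
$$

On a fixed set of variables, RCON and RCOR are in general incomparable, and RCOP is a proper part of their intersection. Hidden variables thus change the relations considerably.

For colourings we have the implications

$$
\text{generated by permutations}\ \Longrightarrow\ \text{edge regular}\ \Longrightarrow\ \text{cut separated}.
$$

The second holds because, in an edge regular graph, the indicator of any vertex colour class is a colour cut. Neither implication can be reversed, as shown by Fig. 7 of Højsgaard and Lauritzen (2008) and by the four-cycle of Example 3.

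## 7. Discussion and perspectives

Equalities among concentrations can always be read as the trace of permutation symmetry in a larger finite system. Equalities among partial correlations admit this reading exactly when the colouring is cut separated. When it is not, Proposition 2 gives additional equalities of partial variances, and these can be tested.

Our results concern the interpretation of the models and do not provide a method of estimation. The parameters of the hidden model are in general not identified, and the number of background variables is very large. The arrays of Section 3.2 have $O(n^4)$ rows, which bounds this number by $\exp\{O(n^4\log n)\}$. We do not know whether polynomially many suffice.

Theorem 4 is confined to models with one vertex colour and free edge parameters. It would be of interest to identify all RCON models which are obtained from RCOP models by conditioning alone. It also remains to be determined which models defined by equal marginal covariances or correlations have hidden symmetry.
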